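\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\hu}{\hat u}
\newcommand{\hy}{\hat y}
\DeclareMathOperator*{\wlim}{w-lim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large A short proof of the infinite horizon LQ theorem\\
for composite systems of PDEs with boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Acquistapace, Bucci and Lasiecka solved the infinite horizon Linear-Quadratic problem for a class of exponentially stable systems with unbounded control operator, modeled on coupled hyperbolic/parabolic equations. We give a short, self-contained proof of all nine statements of their main theorem, under their hypotheses. The regularity of the optimal control comes from one Neumann series, the feedback law from a needle variation, and the algebraic Riccati equation from a scalar derivative at time zero. The proof needs no bootstrap, no inversion in weighted spaces, no interpolation spaces, and no differentiability of the optimal state semigroup on the domain of the free generator.
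\end{abstract}

\section*{Introduction}

{\bf Background and motivation. }
When a system $y'=Ay+Bu$ describes a Partial Differential Equation (PDE) controlled from the boundary, $B$ takes values outside the state space. The main difficulty of the Linear-Quadratic (LQ) problem is then to make sense of the gain $B^*P$ in the Algebraic Riccati Equation (ARE). For parabolic dynamics the gain is bounded \cite{lt}. For hyperbolic dynamics one works on the domain of the closed loop generator or with extensions of $B^*$, and the equation on $\cD(A)$ may acquire a correction term \cite{flt,staffans,ww,mikkola}. The latter theories assume that $L^2$ controls produce continuous states, which need not be true here.

A class designed for coupled hyperbolic/parabolic systems was introduced by Acquistapace, Bucci and Lasiecka in \cite{abl05}. For these systems $B^*e^{A^*t}$ is the sum of a term of norm $O(t^{-\gamma})$ and of a term with integral bounds. The infinite horizon problem was solved in \cite[Theorem~1.5]{abl} and applied there to a thermoelastic plate. Acquistapace and Bucci later added uniqueness for the ARE \cite{ab-unique} and a description of the domain of the closed loop generator \cite{ab-gen}. Both papers start from the theorem of \cite{abl}, and we know of no proof of it other than the original one.

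That proof has the following ingredients. (We use the numbering of the 2012 preprint; $L$ is the input-to-state map, $R$ the observation operator and $\Phi(t)$ the optimal state semigroup.) A scale of $L^p$--$L^r$ estimates for $L$ and $L^*$ feeds a bootstrap for the optimal pair. The operator $\Lambda=I+L^*R^*RL$ is inverted on exponentially weighted $L^2$, $L^q$ and $L^\infty$ spaces, by a perturbation estimate and two further iterations (Lemmas~4.10 and~4.11, Theorem~4.12, Appendix). This gives the regularity of $\Phi(t)B$. Together with an interpolation argument (Proposition~4.5), it implies that $\Phi(t)$ is differentiable on $\cD(A)$ (Corollary~4.14), and from this the ARE is derived.

\medskip
{\bf Present work. }
We prove the same theorem without these ingredients. Four arguments take their place.
\begin{enumerate}
\item[(i)] Cutting the singular part of the kernel at a small time writes $L$ as a small operator plus one that maps $L^2$ into $L^\infty$. A Neumann series then inverts $\Lambda$ on $L^2\cap L^p$ (Lemma~\ref{l:Lambda}).
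\item[(ii)] Testing the optimality condition with a short pulse gives the feedback law, at almost every time and for every initial state (Proposition~\ref{p:feedback}).
\item[(iii)] The ARE on $\cD(A)$ equates two expressions for the derivative of the scalar function $(\Phi(t)x,Pz)$ at $t=0$ (Proposition~\ref{p:are}). The operator $\Phi(t)B$ does not enter.
\item[(iv)] The regularity of $\Phi(t)B$ follows on bounded intervals from (i) by duality. The semigroup property then supplies the exponential weight (Lemma~\ref{l:weak}).
\end{enumerate}

The variational scheme is that of \cite{lt,abl}. Some elementary steps are essentially as in \cite{abl} and are proved again here: the summation in Lemma~\ref{l:sum}, the H\"older estimates in Lemma~\ref{l:L}, the formulas for the optimal cost and for the generator, and the ARE on the domain of the latter. The ``small plus smoothing'' device in (i) is known in elliptic theory as regularity lifting \cite{chen-li}, and the pulses in (ii) are the classical needle variations. We extend $B^*$ as Weiss does in \cite{weiss}; extensions of this kind enter the Riccati theories of \cite{staffans,ww,mikkola}. Stability is obtained by Datko's argument \cite{datko}. No result of these works is assumed.

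\medskip
{\bf Paper outline. }
Section~\ref{s:problem} states the theorem. Section~\ref{s:L} contains the estimates on $L$. Section~\ref{s:optimal} treats the optimal pair and the gain, and Section~\ref{s:are} the generator, the ARE and $\Phi(t)B$. The Appendix is not part of the proof. It shows that the bound on the gain and the ARE remain true when the hypotheses involving fractional powers are dropped.

\section{The control problem. Main result}\label{s:problem}

Let $Y$, $U$, $Z$ be separable complex Hilbert spaces.

\begin{assumption}\label{h:1}
The operator $A$ generates a $C_0$-semigroup on $Y$ with $\|e^{At}\|\le Me^{-\omega t}$, $\omega>0$. Moreover $R\in\cL(Y,Z)$ and $B\in\cL(U,[\cD(A^*)]')$, that is, $A^{-1}B\in\cL(U,Y)$.
\end{assumption}

The solution in $[\cD(A^*)]'$ of $y'=Ay+Bu$, $y(0)=x\in Y$, is
\[
y(t)=e^{At}x+Lu(t),\qquad Lu(t):=\int_0^te^{A(t-s)}Bu(s)\,ds .
\]

\begin{problem}\label{problem}
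Given $x\in Y$, minimize over $u\in L^2(0,\infty;U)$ the cost
\[
J(x,u)=\int_0^\infty\big(\|Ry(t)\|_Z^2+\|u(t)\|_U^2\big)\,dt .
\]
\end{problem}

We write $A^\epsilon$ for $(-A)^\epsilon$, and similarly for $A^*$. The following are the hypotheses of \cite{abl}, with $T$ the smaller of the two times that occur there.

\begin{assumptions}\label{h:2}
For $t>0$ one has $B^*e^{A^*t}=F(t)+G(t)$ on $\cD(A^*)$, with $F(t)\in\cL(Y,U)$ and $G(t)\in\cL(\cD(A^*),U)$. There are $\gamma\in(0,1)$ and $N,\eta,T>0$ such that:
\begin{description}
\item[(i)] $\|F(t)\|_{\cL(Y,U)}\le Nt^{-\gamma}e^{-\eta t}$ for all $t>0$;
\item[(ii)] $G(\cdot)\in\cL(Y,L^p(0,T;U))$ for all $p\in[1,\infty)$;
\item[(iii)] for some $\epsilon\in(0,1)$ and $q\in(1,2)$,
\begin{description}
\item[(a)] $G(\cdot){A^*}^{-\epsilon}\in\cL(Y,C([0,T];U))$;
\item[(b)] $R^*R\in\cL(\cD(A^\epsilon),\cD({A^*}^\epsilon))$;
\item[(c)] $B^*e^{A^*\cdot}{A^*}^\epsilon$ extends from $\cD({A^*}^{1+\epsilon})$ to an element of $\cL(Y,L^q(0,T;U))$.
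\end{description}
\end{description}
\end{assumptions}

\subsection{Statement of the theorem}

Two products in the theorem need a definition. For $h>0$ set
\[
B_h:=\frac1h\int_0^he^{As}B\,ds=\frac{e^{Ah}-I}{h}\,A^{-1}B\in\cL(U,Y).
\]
We put $B^*z:=\lim_{h\to0^+}B_h^*z$ whenever this limit exists in $U$. On $\cD(A^*)$ this is the given operator $B^*$. Likewise $\Phi(\cdot)Bv:=\lim_{h\to0^+}\Phi(\cdot)B_hv$, the limit being taken in the weighted norms of S6 below. Remarks~\ref{r:gain} and~\ref{r:PhiB} check that these conventions give the operators of \cite{abl}.

\begin{theorem}[{\cite[Theorem~1.5]{abl}}]\label{t:main}
Under Assumptions~\ref{h:1} and~\ref{h:2} the following hold.
\begin{enumerate}
\item[S1.] For each $x\in Y$, Problem~\ref{problem} has a unique optimal pair $(\hu_x,\hy_x)$. For all $p\in[2,\infty)$,
\[
\hu_x\in L^p(0,\infty;U),\qquad \hy_x\in C_b([0,\infty);Y)\cap L^p(0,\infty;Y).
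\]

\item[S2.] $\Phi(t)x:=\hy_x(t)$ defines a $C_0$-semigroup on $Y$, and $\|\Phi(t)\|\le M_1e^{-\omega_1t}$ for some $M_1\ge1$, $\omega_1>0$.

\item[S3.] The operator $P\in\cL(Y)$ given by
\[
Px:=\int_0^\infty e^{A^*t}R^*R\,\Phi(t)x\,dt
\]
is self-adjoint and non-negative, and $(Px,x)=J(x,\hu_x)$.

\item[S4.] $B^*P\in\cL(\cD(A^\epsilon),U)$.

\item[S5.] The generator $A_P$ of $\Phi(t)$ equals $A(I-A^{-1}BB^*P)$ on its domain, and
\begin{align*}
\cD(A_P)&\subset\big\{x\in Y:\ x-A^{-1}BB^*Px\in\cD(A)\big\}\\
&\subset\Big\{x\in Y:\ \exists\wlim_{t\to0^+}\frac1t\int_0^te^{A(t-s)}A^{-1}BB^*P\Phi(s)x\,ds\Big\}.
\end{align*}

\item[S6.] For all $p\in[1,1/\gamma)$ the operators $e^{\delta\cdot}e^{A\cdot}B$ and $e^{\delta\cdot}\Phi(\cdot)B$ belong to
\[
\cL\big(U,L^p(0,\infty;[\cD({A^*}^\epsilon)]')\big),
\]
the first for all $\delta\in[0,\omega\wedge\eta)$, the second for all sufficiently small $\delta\ge0$.

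\item[S7.] $P\in\cL(\cD(A_P),\cD(A^*))\cap\cL(\cD(A),\cD(A_P^*))$. For $x,z\in\cD(A)$,
\begin{equation}\label{e:are}
(Px,Az)+(Ax,Pz)-(B^*Px,B^*Pz)+(Rx,Rz)=0,
\end{equation}
and for $x,z\in\cD(A_P)$,
\begin{equation}\label{e:areP}
(A^*Px,z)+(x,A^*Pz)-(B^*Px,B^*Pz)+(Rx,Rz)=0.
\end{equation}

\item[S8.] If $x\in\cD(A^\epsilon)$, then for all $p\in[1,\infty]$
\begin{align*}
\hy_x&\in C_b([0,\infty);\cD(A^\epsilon))\cap L^p(0,\infty;\cD(A^\epsilon)),\\
\hu_x&\in C_b([0,\infty);U)\cap L^p(0,\infty;U).
\end{align*}

\item[S9.] For every $x\in Y$, $\hu_x(t)=-B^*P\hy_x(t)$ for a.e.\ $t>0$.
\end{enumerate}
\end{theorem}

In the preprint of \cite{abl}, S1 and S8 are printed with unions over $p$. We prove the stronger version with intersections.

\subsection{Notation}

We abbreviate
\[
K(t)=B^*e^{A^*t},\quad Q=R^*R,\quad W=\cD(A^\epsilon),\quad V=\cD({A^*}^\epsilon),\quad p_0=\frac2{1-\gamma}.
\]
The norms of $W$ and $V$ are $\|A^\epsilon x\|$ and $\|{A^*}^\epsilon z\|$, and $Y\subset V'\subset[\cD(A^*)]'$. We use the following standard facts: $\cD(A)\subset W$; $\cD(A^*)$ is dense in $V$; $(A^{-\epsilon})^*={A^*}^{-\epsilon}$; and $e^{At}$ on $W$ and $V'$, as well as $e^{A^*t}$ on $V$, are $C_0$-semigroups bounded by $Me^{-\omega t}$.

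Norms and inner products without a subscript are those of $Y$, $U$ or $Z$. We write $L^p$ and $\|\cdot\|_p$ for functions on $(0,\infty)$ with values in these spaces, and extend functions by zero outside their interval of definition. The conjugate exponent of $p$ is $p'$. Constants $C$ depend only on the data and on the parameters fixed in each statement.

\section{The input-to-state map: basic estimates}\label{s:L}

\subsection{The kernel}

\begin{lemma}\label{l:sum}
Let $S(t)$ be a semigroup on $Y$ with $\|S(t)\|\le Ce^{-\mu t}$. For $x$ in an invariant subspace, let $f_x$ be $U$-valued functions such that $f_x(s+\cdot)=f_{S(s)x}$ for all $s\ge0$. If $\|f_x\|_{L^r(a,b)}\le C\|x\|$ for some $0\le a<b$ and $r\ge1$, then $\|e^{\delta\cdot}f_x\|_{L^r(a,\infty)}\le C\|x\|$ for each $\delta\in[0,\mu)$.
\end{lemma}

\begin{proof}
With $\ell=b-a$, the $L^r$ norm of $e^{\delta\cdot}f_x$ on $(a+n\ell,b+n\ell)$ is at most $Ce^{(\delta-\mu)n\ell}\|x\|$. Sum over $n\ge0$.
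\end{proof}

Use (i) and (iii)(a) for $t\le T$, and $K(t)=K(T)e^{A^*(t-T)}$ for $t>T$. This gives, for $z\in\cD(A^*)$,
\begin{equation}\label{e:k}
\|K(t)z\|\le k(t)\|z\|_V,\qquad k(t):=C(1+t^{-\gamma})e^{-\omega t}.
\end{equation}
Hence for $t>0$ the operator $K(t)$ extends to $V$, and its adjoint $e^{At}B$ belongs to $\cL(U,V')$, with norm at most $k(t)$. Both are strongly continuous on $(0,\infty)$, because $K(t+s)=K(t)e^{A^*s}$. Since $e^{\delta\cdot}k$ is $p$-integrable for $p<1/\gamma$ and $\delta<\omega$, \emph{the assertion on $e^{At}B$ in S6 follows}.

By the definition of $L$,
\begin{equation}\label{e:L}
\langle Lu(t),z\rangle=\int_0^t\big(u(t-s),K(s)z\big)\,ds,\qquad z\in\cD(A^*).
\end{equation}
By \eqref{e:k}, this formula extends to $z\in V$ when $u$ is bounded, and in general
\begin{equation}\label{e:LV}
\|Lu(t)\|_{V'}\le\int_0^tk(s)\|u(t-s)\|\,ds .
\end{equation}

\subsection{Splitting the input-to-state map}

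\begin{lemma}\label{l:L}
\begin{description}
\item[(a)] $L$ is bounded from $L^p$ to $L^p$ for $1<p<\infty$.
\item[(b)] For each $\kappa>0$ one can write $L=L_0+L_1$, where $\|L_0u\|_p\le\kappa\|u\|_p$ for all $p$, and $L_1$ is bounded from $L^2$ to $L^2\cap L^\infty$.
\item[(c)] $L$ is bounded from $L^{p_0}$ to $C_b([0,\infty);Y)$.
\item[(d)] $L$ is bounded from $L^{q'}$ to $C_b([0,\infty);W)$, and $A^{-1}BU\subset W$.
\end{description}
\end{lemma}

\begin{proof}
Choose $\tau\in(0,T)$ with $N\int_0^\tau s^{-\gamma}ds\le\kappa$. Let $K_0=F\,\mathbf 1_{(0,\tau)}$ and $K_1=K-K_0$, and define $L_j$ by \eqref{e:L} with $K_j$ in place of $K$. Thus $K_1=G$ on $(0,\tau)$ and $K_1=K$ afterwards. By (i) and (ii), $\|K_1(\cdot)z\|_{L^{p'}(0,T)}\le C\|z\|$ for $1<p<\infty$. Lemma~\ref{l:sum}, applied to $K$ with $(a,b)=(\tau,T)$, improves this to $\|e^{\omega\cdot/2}K_1(\cdot)z\|_{p'}\le C\|z\|$. By (i) and H\"older's inequality,
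\begin{equation}\label{e:pointwise}
\begin{aligned}
\|L_0u(t)\|&\le N\int_0^\tau s^{-\gamma}\|u(t-s)\|\,ds,\\
\|L_1u(t)\|^p&\le C\int_0^\infty e^{-p\omega s/2}\|u(t-s)\|^p\,ds .
\end{aligned}
\end{equation}
In particular, the functional $L_ju(t)$ is an element of $Y$ when the right hand side is finite. Both kernels in \eqref{e:pointwise} are integrable and the second is bounded, which proves (a) and (b). Since $\gamma p_0'<1$, we also get $\|Lu(t)\|\le C\|u\|_{p_0}$ for every $t$.

By (iii)(c) and Lemma~\ref{l:sum}, $\|K(\cdot){A^*}^\epsilon z\|_q\le C\|z\|$ for $z\in\cD({A^*}^{1+\epsilon})$. So \eqref{e:L} gives $\langle Lu(t),{A^*}^\epsilon z\rangle=(\xi,z)$ for some $\xi\in Y$ with $\|\xi\|\le C\|u\|_{q'}$. Thus $Lu(t)=A^{-\epsilon}\xi$, and $\|Lu(t)\|_W\le C\|u\|_{q'}$ for every $t$.

Continuity in (c) and (d) follows from these bounds and from the continuity of translations in $L^{p_0}$ and $L^{q'}$, because
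\[
Lu(t+h)-Lu(t)=L\big(u-u(\cdot-h)\big)(t+h).
\]
Finally, for $v\in U$ we have $B_1v=L(v\mathbf 1_{(0,1)})(1)\in W$, so that $A^{-1}Bv=-\sum_{n\ge0}e^{An}B_1v\in W$.
\end{proof}

\section{The optimal pair, the optimal cost and the gain}\label{s:optimal}

Let $L^*$ be the adjoint of $L:L^2\to L^2$. The operator $\Lambda:=I+L^*QL\ge I$ is self-adjoint and invertible on $L^2$. Let $E_p=L^2\cap L^p$, with norm $\|\cdot\|_2+\|\cdot\|_p$.

\begin{lemma}\label{l:Lambda}
For $2\le p<\infty$, $\Lambda$ is an isomorphism of $E_p$.
\end{lemma}

\begin{proof}
Since $L$ is bounded on $L^2$ and on $L^{p'}$, the operator $L^*$ is bounded on $E_p$, and so is $\Lambda$. Take $\kappa$ in Lemma~\ref{l:L}(b) so small that $L^*QL_0$ has norm at most $1/2$ on both $L^2$ and $E_p$. If $g\in E_p$ and $u=\Lambda^{-1}g\in L^2$, then
\[
u=\sum_{n\ge0}(-L^*QL_0)^n\big(g-L^*QL_1u\big).
\]
Here $\|L_1u\|_{E_p}\le C\|u\|_2\le C\|g\|_2$. Hence the series converges in $E_p$, and $\|u\|_{E_p}\le C\|g\|_{E_p}$.
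\end{proof}

\subsection{The optimal state semigroup and the operator $P$}

\begin{proposition}[Statements S1--S3 of Theorem~\ref{t:main}]\label{p:pair}
S1, S2 and S3 hold. Moreover, for $2\le p<\infty$ and $t\ge0$,
\begin{equation}\label{e:u}
\|\hu_x\|_p\le C\|x\|,\qquad \hu_x(t+\cdot)=\hu_{\Phi(t)x}.
\end{equation}
\end{proposition}

\begin{proof}
The quadratic functional $J(x,\cdot)$ is continuous and coercive on $L^2$. Its unique minimizer is characterized by
\begin{equation}\label{e:opt}
\hu_x=-L^*Q\hy_x,\qquad\text{that is,}\qquad \hu_x=-\Lambda^{-1}L^*Qe^{A\cdot}x .
\end{equation}
So $\hu_x$ is linear in $x$, and Lemma~\ref{l:Lambda} gives the bound in \eqref{e:u}. By Lemma~\ref{l:L}(a),(c), the state $\hy_x=e^{A\cdot}x+L\hu_x$ is continuous and $\|\hy_x\|_p+\|\hy_x\|_\infty\le C\|x\|$. This proves S1.

If $u=\hu_x$ on $(0,t)$, then $J(x,u)$ is a fixed quantity plus $J(\hy_x(t),u(t+\cdot))$. Hence $\hu_x(t+\cdot)$ is optimal for the initial state $\hy_x(t)$. By uniqueness, the identity in \eqref{e:u} holds and $\Phi(t)$ is a bounded $C_0$-semigroup. Furthermore,
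\[
t\|\Phi(t)x\|^2=\int_0^t\|\Phi(t-s)\Phi(s)x\|^2ds\le C\|\hy_x\|_2^2\le C\|x\|^2 .
\]
Thus $\|\Phi(t)\|<1$ for large $t$, which gives S2.

Finally, \eqref{e:opt} yields
\[
(Px,z)=(Q\hy_x,\hy_z-L\hu_z)_{L^2}=(R\hy_x,R\hy_z)_{L^2}+(\hu_x,\hu_z)_{L^2},
\]
and S3 follows.
\end{proof}

From now on we take $\omega_1\le\omega$.

\subsection{The feedback law}

\begin{proposition}[Statement S9 of Theorem~\ref{t:main}]\label{p:feedback}
Let $x\in Y$. At every Lebesgue point $t>0$ of $\hu_x$, the limit $B^*P\Phi(t)x$ exists and equals $-\hu_x(t)$.
\end{proposition}

\begin{proof}
For $v\in U$ and $0<h<t$ let $w=h^{-1}v\,\mathbf 1_{(t-h,t)}$. Then $Lw=0$ on $[0,t-h]$, and $Lw(t+s)=e^{As}B_hv$ for $s\ge0$. Testing \eqref{e:opt} with $w$ gives
\[
0=\Big(\frac1h\int_{t-h}^t\hu_x(s)\,ds,\,v\Big)+\int_{t-h}^t\big(Q\hy_x(s),Lw(s)\big)\,ds+\big(P\Phi(t)x,B_hv\big).
\]
By Lemma~\ref{l:L}(c), $\|Lw(s)\|\le Ch^{1/p_0-1}\|v\|$. Since $v$ is arbitrary,
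\[
\Big\|\frac1h\int_{t-h}^t\hu_x(s)\,ds+B_h^*P\Phi(t)x\Big\|\le Ch^{1/p_0}\|x\| .
\]
Let $h\to0^+$.
\end{proof}

\subsection{The gain on $\cD(A^\epsilon)$}

\begin{proposition}[Statements S4 and S8 of Theorem~\ref{t:main}]\label{p:gain}
S4 and S8 hold. For $x\in W$ one has $Px\in V$ and
\begin{equation}\label{e:gain}
\lim_{s\to0^+}K(s)Px=B^*Px=-\hu_x(0).
\end{equation}
\end{proposition}

\begin{proof}
Let $x\in W$. By \eqref{e:u} and Lemma~\ref{l:L}(d), $\Phi(\cdot)x=e^{A\cdot}x+L\hu_x$ is continuous in $W$, with $\|\Phi(t)x\|_W\le C\|x\|_W$. The same formula with initial state $\Phi(t)x$ then gives
\[
\|\Phi(2t)x\|_W\le Me^{-\omega t}\|\Phi(t)x\|_W+C\|\Phi(t)x\|\le Ce^{-\omega_1t}\|x\|_W .
\]
This proves S8 for $\hy_x$.

By (iii)(b) the integral defining $Px$ converges in $V$, so for $s>0$
\[
K(s)Px=\int_0^\infty K(s+t)\,Q\Phi(t)x\,dt .
\]
As $k$ is decreasing, the integrand is bounded by $Ck(t)\|x\|_W$. By dominated convergence, $K(s)Px$ has a limit as $s\to0^+$, of norm at most $C\|x\|_W$. The means $B_h^*Px=h^{-1}\int_0^hK(s)Px\,ds$ have the same limit, which proves S4. Now S9 shows that $\hu_x=-B^*P\Phi(\cdot)x$ is continuous and decays exponentially. This completes S8 and \eqref{e:gain}.
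\end{proof}

\begin{remark}\label{r:gain}
In \cite[Theorem~3.5]{abl}, $B^*Px$ is defined for $x\in W$ as the weak limit of $K(s)Px$. By \eqref{e:gain} this is our gain. In S9, \cite{abl} understands $B^*P\Phi(\cdot)$ as the continuous extension from $W$ to an operator $Y\to L^p$. That reading of S9 follows from ours and from \eqref{e:u}.
\end{remark}

\section{The Algebraic Riccati Equation and the closed loop dynamics}\label{s:are}

\subsection{The generator $A_P$}

By the definition of $P$,
\[
\big(P\Phi(t)x,e^{At}z\big)=\int_t^\infty\big(Q\Phi(s)x,e^{As}z\big)\,ds .
\]
For $x\in\cD(A_P)$ and $z\in\cD(A)$, differentiation at $t=0$ gives
\[
(PA_Px,z)+(Px,Az)+(Qx,z)=0 .
\]
Fixing first $x$ and then $z$, we find that $Px\in\cD(A^*)$, $Pz\in\cD(A_P^*)$ and
\begin{equation}\label{e:syl}
A^*Px=-Qx-PA_Px,\qquad A_P^*Pz=-Qz-PAz .
\end{equation}

\begin{proposition}[Statement S5 of Theorem~\ref{t:main}]\label{p:gen}
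S5 holds, and the middle set in S5 is contained in $W$.
\end{proposition}

\begin{proof}
The function $B^*P\Phi(\cdot)x$ is continuous on $[0,\infty)$ if $x\in\cD(A_P)$, by \eqref{e:syl}, and also if $x\in W$, by S4 and S8. In both cases S9 gives, as $t\to0^+$,
\[
A^{-1}\frac{e^{At}x-\Phi(t)x}t=\frac1t\int_0^te^{A(t-s)}A^{-1}BB^*P\Phi(s)x\,ds\longrightarrow A^{-1}BB^*Px .
\]
For $x\in\cD(A_P)$ the left hand side tends to $x-A^{-1}A_Px$. Hence
\begin{equation}\label{e:AP}
x-A^{-1}BB^*Px=A^{-1}A_Px\in\cD(A),
\end{equation}
which is the formula for $A_P$ and the first inclusion. The middle set lies in $\cD(A)+A^{-1}BU$, and thus in $W$ by Lemma~\ref{l:L}(d). So the limit above exists on it, which is the second inclusion.
\end{proof}

\subsection{Derivation of the ARE}

\begin{proposition}[Statement S7 of Theorem~\ref{t:main}]\label{p:are}
$P$ has the mapping properties in S7 and satisfies \eqref{e:are} and \eqref{e:areP}.
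\end{proposition}

\begin{proof}
The mapping properties are contained in \eqref{e:syl}. Let $x,z\in\cD(A)\subset W$. Then $\hu_x$ is bounded and continuous and $Pz\in V$, so \eqref{e:L} gives
\begin{equation}\label{e:quotient}
\begin{aligned}
\Big(x,\frac{\Phi(t)^*-I}t\,Pz\Big)&=\Big(\frac{e^{At}-I}t\,x,Pz\Big)\\
&\quad+\frac1t\int_0^t\big(\hu_x(t-s),K(s)Pz\big)\,ds .
\end{aligned}
\end{equation}
Let $t\to0^+$. By \eqref{e:syl} the left hand side tends to $(x,A_P^*Pz)=-(Rx,Rz)-(Px,Az)$. By \eqref{e:gain} the right hand side tends to $(Ax,Pz)-(B^*Px,B^*Pz)$. This is \eqref{e:are}.

For $x,z\in\cD(A_P)$, \eqref{e:syl} and \eqref{e:AP} give
\[
(A^*Px,z)+(Rx,Rz)=-(A_Px,Pz)=-(x-A^{-1}BB^*Px,A^*Pz).
\]
The last expression equals $-(x,A^*Pz)+(B^*Px,B^*Pz)$, and \eqref{e:areP} follows.
\end{proof}

\subsection{The regularity of $\Phi(t)B$}

Only the second half of S6 remains. We estimate $\hu_x$ by a weaker norm of $x\in Y$, in which the vectors $B_hv$ will form a Cauchy family:
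\[
[x]:=\int_0^\infty\|e^{At}x\|_{V'}\,dt .
\]
Note that $[e^{As}x]\le Me^{-\omega s}[x]$.

\begin{lemma}\label{l:weak}
For $0\le\delta<\omega_1$ one has $\|e^{\delta\cdot}\hu_x\|_q\le C[x]$ for all $x\in Y$.
\end{lemma}

\begin{proof}
For $w\in E_{q'}$, \eqref{e:opt} and the self-adjointness of $\Lambda$ give
\[
|(\hu_x,w)_{L^2}|=|(e^{A\cdot}x,QL\Lambda^{-1}w)_{L^2}|\le[x]\,\sup_{t\ge0}\|QL\Lambda^{-1}w(t)\|_V .
\]
The supremum is at most $C\|w\|_{E_{q'}}$, by (iii)(b), Lemma~\ref{l:L}(d) and Lemma~\ref{l:Lambda}. Since $q'>2$, $L^{q'}(0,b;U)$ embeds in $E_{q'}$ for every finite $b$. Therefore the best constant $c(b)$ in
\[
\|e^{\delta\cdot}\hu_x\|_{L^q(0,b)}\le c(b)\,[x],\qquad x\in Y,
\]
is finite. We show that it is bounded in $b$.

Fix $a>0$ with $Me^{(\delta-\omega)a}\le1/2$. Given $x$, choose $s\in[a,a+1]$ at which $\|L\hu_x(s)\|$ is least, and let $\xi=L\hu_x(s)$. By Lemma~\ref{l:L}(a), applied to $\hu_x\mathbf 1_{(0,a+1)}$,
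\[
\|\xi\|\le\|L\hu_x\|_{L^q(0,a+1)}\le C\,c(a+1)\,[x].
\]
Also $\|e^{\delta\cdot}\hu_\xi\|_q\le C\|\xi\|$, by \eqref{e:u} and Lemma~\ref{l:sum} with $S=\Phi$. Since $\Phi(s)x=e^{As}x+\xi$, \eqref{e:u} gives $\hu_x(s+\cdot)=\hu_{e^{As}x}+\hu_\xi$. Splitting the norm at time $s$, we obtain
\begin{align*}
\|e^{\delta\cdot}\hu_x\|_{L^q(0,b)}
&\le c(a+1)[x]+e^{\delta s}\big(c(b)[e^{As}x]+C\|\xi\|\big)\\
&\le\big(C+\tfrac12c(b)\big)[x],
\end{align*}
with $C$ independent of $b$ and $x$. Thus $c(b)\le2C$.
\end{proof}

\begin{proposition}[Statement S6 of Theorem~\ref{t:main}]\label{p:PhiB}
Let $1\le p<1/\gamma$, $0\le\delta<\omega_1$ and $v\in U$. As $h\to0^+$, $e^{\delta\cdot}\Phi(\cdot)B_hv$ converges in $L^p(0,\infty;V')$ to a limit of norm at most $C\|v\|$.
\end{proposition}

\begin{proof}
Write $\Phi(\cdot)B_hv=e^{A\cdot}B_hv+L\hu_{B_hv}$. For $t>0$, the vector
\[
e^{At}B_hv=\frac1h\int_t^{t+h}e^{As}Bv\,ds
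\]
tends to $e^{At}Bv$ in $V'$, and its $V'$ norm is at most $k(t)\|v\|$. Dominated convergence gives the assertion for the first term. The case $p=1$, $\delta=0$ shows that $[B_hv]\le C\|v\|$ and that $[B_hv-B_{h'}v]\to0$ as $h,h'\to0^+$.

For the second term, \eqref{e:LV} and Young's inequality give, for all $x\in Y$,
\[
\|e^{\delta\cdot}L\hu_x\|_{L^p(0,\infty;V')}\le\|e^{\delta\cdot}k\|_p\,\|e^{\delta\cdot}\hu_x\|_1\le C[x].
\]
The last step uses H\"older's inequality and Lemma~\ref{l:weak} with an exponent in $(\delta,\omega_1)$. Apply this to $x=B_hv$ and to $x=B_hv-B_{h'}v$.
\end{proof}

The proof of Theorem~\ref{t:main} is complete.

\begin{remark}\label{r:PhiB}
In \cite{abl}, $\Phi(\cdot)Bv$ is defined as $e^{A\cdot}Bv+Lu$, where $u\in L^q$ solves $\Lambda u=-L^*Qe^{A\cdot}Bv$, that is,
\[
\int_0^\infty(u,\Lambda w)\,dt=-\int_0^\infty\langle e^{At}Bv,QLw(t)\rangle\,dt\qquad\forall w\in E_{q'} .
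\]
There is at most one such $u$, because $\Lambda E_{q'}=E_{q'}$. The controls $\hu_{B_hv}$ satisfy this identity with $B_h$ in place of $B$, and converge in $L^q$ by Lemma~\ref{l:weak}. Their limit is therefore $u$, and the two definitions agree.
\end{remark}

\appendix
\section{Appendix: the ARE without hypothesis (iii)}

The proofs of S1--S3, S9, \eqref{e:syl}, \eqref{e:AP} and \eqref{e:areP} did not use Assumption~\ref{h:2}(iii). One more argument removes it from S4 and \eqref{e:are} as well. In particular, for these statements $R$ may be any bounded operator. We use the standard bound
\begin{equation}\label{e:holder}
\|e^{Ah}x-x\|\le Ch^\epsilon\|A^\epsilon x\|,\qquad x\in\cD(A^\epsilon),\quad 0<h\le1,
\end{equation}
valid for $0<\epsilon<1$; see \cite[\S\S1.13.2 and 1.15.2]{triebel}.

\begin{proposition}
Under Assumption~\ref{h:1} and Assumptions~\ref{h:2}(i),(ii), statements S1--S3, S7 and S9 hold, and S4 holds for every $\epsilon\in(0,1)$.
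\end{proposition}

\begin{proof}
Only S4 and \eqref{e:are} need proof. Fix $\epsilon$ and let $r=\max\{2p_0,1/\epsilon\}$. Regard $L$ as a convolution on the whole line. The bounds \eqref{e:pointwise} are unchanged, and $1/(2r)<1-\gamma$. By Young's inequality $L$ is bounded from $L^{(2r)'}(\mathbb R;U)$ to $L^{r'}(\mathbb R;Y)$. Hence $L^*$ is bounded from $L^r(\mathbb R;Y)$ to $L^{2r}(\mathbb R;U)$, and it commutes with translations.

Let $x\in W$ and $0<h\le1$. By Lemma~\ref{l:L}(c) and \eqref{e:u},
\[
\|L\hu_x(h)\|\le C\|\hu_x\|_{L^{p_0}(0,h)}\le Ch^{1/(2p_0)}\|x\| .
\]
With \eqref{e:holder} this gives $\|\Phi(h)x-x\|\le Ch^{1/r}\|x\|_W$. Let $f=Q\Phi(\cdot)x$, extended by zero, and $g_x=L^*f$. The difference $f(t+h)-f(t)$ equals $Q\Phi(t)(\Phi(h)x-x)$ for $t\ge0$, is bounded by $C\|x\|$ on $(-h,0)$, and vanishes for $t<-h$. Therefore, with norms on $\mathbb R$,
\[
\|g_x\|_{2r}\le C\|x\|,\qquad \|g_x(\cdot+h)-g_x\|_{2r}\le Ch^{1/r}\|x\|_W .
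\]
The means $m_h(t)=h^{-1}\int_t^{t+h}g_x$ are continuous. By H\"older's inequality, $\|m_1\|_\infty\le C\|x\|$ and $\|m_{2h}-m_h\|_\infty\le Ch^{1/(2r)}\|x\|_W$. Summing over $h=2^{-n}$, we see that $g_x$ has a continuous representative, bounded by $C\|x\|_W$.

For a bounded control $u$ on $(0,h)$, testing $g_x=L^*f$ with $u(\cdot+h)$ gives
\begin{equation}\label{e:g}
(Lu(h),Px)=\int_0^h\big(u(h-s),g_x(-s)\big)\,ds .
\end{equation}
The choice $u\equiv v/h$ shows that $B^*Px=g_x(0)$, which proves S4. By \eqref{e:opt}, $\hu_x=-g_x$ on $(0,\infty)$, so $\hu_x$ is bounded and continuous, with $\hu_x(0)=-B^*Px$. For $x,z\in\cD(A)$, \eqref{e:g} yields \eqref{e:quotient} with $g_z(-s)$ in place of $K(s)Pz$. Letting $t\to0^+$ there gives \eqref{e:are}.
\end{proof}

\end{document}
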